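# Which Moving Optima Can the (1+1) EA Catch? A Characterization for Arbitrary Mask Distributions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the dynamic OneMax model of Dang-Nhu, Dardinier, Doerr, Izacard, and Nogneng, the optimum is XORed in every iteration with an independent mask from an arbitrary distribution $D$ on $\{0,1\}^n$. We ask for which $D$ the (1+1) EA finds the optimum in expected polynomial time. Previously, sufficient conditions were known in general, but necessary ones only for special distributions. We define a parameter $\Phi(D)$ via minimum cuts and prove that, with mutation rate $1/n$ and random initialization, the runtime $T$ satisfies
$$\ln \mathrm E[T]=\Theta(\ln n+\Phi(D))$$
for every $D$, with absolute constants. The same holds for every linear function with nonzero weights. Up to constant factors, $\Phi(D)$ is the expected maximum of $\sum_t\ln(1+|A_t|)$ over disjoint subsets $A_1,\dots,A_n$ of $n$ independent masks. The lower bound rests on an uncertainty inequality for the Fourier expansion, which limits how much changes can cancel each other.

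**KEYWORDS:** Dynamic optimization; runtime analysis; linear functions; Fourier analysis

## 1 INTRODUCTION

Runtime analyses with a moving optimum usually fix one symmetric rule for the movement, such as flipping a random bit. Dang-Nhu et al. [5] instead allow any distribution $D$ of bit masks. Some bits may then change much more often than others, and groups of bits may change together. They bound the runtime of the (1+1) evolutionary algorithm (EA) in terms of the probability $p_D$ of a change and the expected number $E_D$ of changed bits, by waiting for a period without any change.

This generality raises a question that the classical models do not: *which distributions are actually hard?* The two parameters cannot decide this. A single bit that changes in every iteration gives $p_D=E_D=1$ and is harmless. One random bit per iteration gives the same parameters and an exponential runtime.

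We answer the question for all $D$. The upper bound refines the waiting argument of [5] in two ways. We ask large changes to pause for a long time, but small changes only for a short time. We also give up on a set of volatile bits, which depends on the time scale, and rely on luck for these.

Our main work is to show that nothing else helps, apart from a constant factor in the exponent. The difficulty is that a mask can undo earlier masks, and an arbitrary $D$ can have many linear dependencies. Without symmetry, the distance to the optimum is also not a Markov chain. We therefore look at the process backwards in time and work in the Fourier domain.

**Organization of the paper:** Section 2 discusses earlier work, states our results, and proves the characterization. Section 3 shows how to estimate $\Phi$ from observed changes and evaluates it for particular dynamics.

## 2 OPTIMIZATION UNDER ARBITRARY DYNAMICS

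### 2.1 Previous Work and Our Results

#### 2.1.1 Previous Work

Droste analyzed the (1+1) EA on OneMax when the optimum moves to a random neighbor [7] and when all its bits flip independently at the same rate [8]. In both cases the runtime is polynomial exactly when $E_D=O(\ln(n)/n)$. For the second model, Kötzing, Lissovoi, and Witt [11] improved the upper bound, and Chen et al. [3] extended the negative result to time-dependent mutation rates.

The closest work is [5]. Its Theorems 5 and 6 give an upper bound and sufficient conditions for a polynomial runtime in terms of $p_D$ and $E_D$. We are not aware of a lower bound, or of a better criterion, for general $D$.

Other works vary the landscape. Rohlfshagen, Lehre, and Yao [14] construct functions on which larger or more frequent changes are easier. Dang, Jansen, and Lehre [4] show that populations can be needed to track a moving optimal region. Hasebe, Lengler, and Ravi [10] prove sharp thresholds for linear functions whose weights change while the optimum stays fixed.

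#### 2.1.2 Our Results

We identify bit strings with subsets of $[n]=\{1,\dots,n\}$. For $m\sim D$ and integers $k\ge0$, let
$$R_D(k)=\min_{S\subseteq[n]}\Big(|S|+n\,\mathrm E\big[\min\{k,|m\setminus S|\}\big]\Big),\qquad \Phi(D)=\sum_{k\ge1}\frac{R_D(k)}{k(k+1)}.$$
We call $\Phi(D)$ the *load* of $D$, and we drop $D$ from the notation when it is clear. The set $S$ consists of the bits that we give up.

Our main result (Theorem 10) is that, for every $D$ and every linear function with nonzero weights,
$$\Omega\big(n\ln n+e^{\Phi/4200}\big)\le \mathrm E[T]\le O(n\ln n)\,e^{1200\,\Phi}.$$
Hence **the expected runtime is polynomial if and only if $\Phi(D)=O(\ln n)$.** In Section 3 we derive the following consequences.

- Observing $n$ masks suffices to estimate $\ln\mathrm E[T]$ within a constant factor, with probability $0.99$.
- If two dynamics each allow a polynomial runtime, then so does any mixture or superposition of them.
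- For permutation-invariant $D$, the runtime is polynomial exactly when $\mathrm E[\ln(1+|m|)]=O(\ln(n)/n)$.
- We determine the pairs $(p_D,E_D)$ that guarantee a polynomial runtime, and give easy dynamics that no bound in these two parameters can recognize as easy.

We have not optimized the constants, and we do not improve the explicit exponents known for Droste's two models.

Several tools are borrowed. The potential function is from [6]. Passing to a backward set-valued process is a form of the duality used for spin systems [12]. Bounding a product along a Markov chain through $L^2$ norms is familiar from expander walks [1]. The logarithm of the mask size has a classical analogue in infinite-server queues with batch arrivals [15].

### 2.2 Runtime Analysis

#### 2.2.1 The Model and Its Load

Let $n\ge2$ and fix weights $w_1,\dots,w_n>0$. When the optimum is $z$, the cost of $x$ is $w(x\oplus z)=\sum_{i\in x\oplus z}w_i$. Equal weights give OneMax. As in [5, 7], it suffices to record the set $W=x\oplus z$ of wrong bits.

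**Algorithm 1.** Choose $W_0\subseteq[n]$ uniformly at random. For $t=1,2,\dots$, with fresh randomness:

1. Sample $F_t$ by including each bit independently with probability $1/n$.
2. If $w(W_{t-1}\oplus F_t)\le w(W_{t-1})$, set $W'_t=W_{t-1}\oplus F_t$. Otherwise set $W'_t=W_{t-1}$.
3. Sample $m_t\sim D$ and set $W_t=W'_t\oplus m_t$.

Following [5], let $T=\inf\{t\ge0\mid W_t=\emptyset\}$. We also consider $T'=\inf\{t\ge1\mid W'_t=\emptyset\}$, which satisfies $T'\le T+1$. A one-bit mutation always leaves its bit correct:
$$F_t=\{i\}\ \Longrightarrow\ i\notin W'_t. \tag{1}$$
Each event $F_t=\{i\}$ has probability at least $1/(en)$. We also use $(1-1/n)^n\ge1/4$ throughout.

Write $a_i=\Pr[i\in m]$, so that $E_D=\sum_ia_i$. By definition, $R$ is nondecreasing, $R(0)=0$, and $R(k)\le\min\{n,kR(1)\}$. For $k\ge n$ we have $R(k)=\sum_i\min\{1,na_i\}$. Since $\sum_{k\ge \ell}\frac1{k(k+1)}=\frac1\ell$, it follows that
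$$R(1)\le\Phi\le R(n),\qquad \sum_{j\ge0}\frac{R(2^j)}{2^j}\le2\Phi,\qquad \Phi=\sum_{k\ge1}\frac{R(k)-R(k-1)}k. \tag{2}$$

The upper bound uses $R(k)$ as a minimum. The lower bound uses a dual description. A *$k$-selection* for $D$ is a random pair $(m,A)$ with $m\sim D$, $A\subseteq m$, $|A|\le k$, and $\Pr[i\in A]\le1/n$ for all $i$.

**Lemma 1.** *$R(k)$ is the maximum of $n\,\mathrm E|A|$ over all $k$-selections.*

*Proof.* For every selection and every $S$, we have $|A|\le|A\cap S|+\min\{k,|m\setminus S|\}$. Hence $n\,\mathrm E|A|\le R(k)$.

For the converse, build a network with the following arcs:

- from the source to each mask $m$ in the support of $D$, with capacity $nkD(m)$;
- from $m$ to each bit $i\in m$, with capacity $nD(m)$;
- from each bit to the sink, with capacity $1$.

The cheapest cut whose source side contains exactly the bits of $S$ costs $|S|+\sum_m nD(m)\min\{k,|m\setminus S|\}$. So there is a flow $(y_{m,i})$ of value $R(k)$.

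The vector $(y_{m,i}/(nD(m)))_{i\in m}$ has entries in $[0,1]$ with sum at most $k$. It is therefore a convex combination of indicator vectors of subsets of $m$ of size at most $k$. Given $m$, sample $A$ from this combination. Then $n\Pr[i\in A]=\sum_my_{m,i}\le1$ and $n\,\mathrm E|A|=R(k)$. ∎

#### 2.2.2 Approaching the Optimum While Larger Changes Pause

Sort the bits so that $w_1\le\dots\le w_n$, and let $g(W)=\sum_{i\in W}(1+i/n)$. Then $|W|\le g(W)\le2|W|$. Doerr, Johannsen, and Winzen [6, Lemma 5 in the arXiv version] proved that if mutation and selection turn a fixed set $W$ into $W'$, then
$$\mathrm E[g(W')]\le\Big(1-\frac1{4en}\Big)g(W). \tag{3}$$
Ignoring a set $S$ of bits disturbs this drift only slightly.

**Lemma 2.** *For all $W,S\subseteq[n]$,*
$$\mathrm E[g(W'\setminus S)]\le\Big(1-\frac1{4en}\Big)g(W\setminus S)+\frac{4|S|}n.$$

*Proof.* Apply the same mutation $F$, followed by selection, to $V=W\setminus S$, and call the result $V'$. If $F\cap S=\emptyset$, linearity gives the same decision in both cases, so $W'\setminus S=V'$. Otherwise these two sets still agree outside $F$, so $g(W'\setminus S)\le g(V')+2|F|$. Finally,
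$$\mathrm E\big[|F|\,\mathbf 1[F\cap S\ne\emptyset]\big]\le\sum_{i\in S}\frac1n\,\mathrm E\big[|F|\;\big|\;i\in F\big]\le\frac{2|S|}n.$$
Now apply (3) to $V$. ∎

In the last phase we need the abandoned bits to be correct by chance. Pairing consecutive masks turns this into a collision probability, which is never smaller than for the uniform distribution.

**Lemma 3.** *Started in any set $W$, the process satisfies $\Pr[W_{2n}=\emptyset]\ge\exp(-6|W|-16R(1))$.*

*Proof.* There is a set $S$ with $|S|\le2R(1)$ and $\Pr[m\not\subseteq S]\le\min\{1/2,R(1)/n\}$. Indeed, take a minimizer for $R(1)$ if $R(1)\le n/2$, and take $[n]$ otherwise. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, all $2n$ masks lie in $S$ with probability at least $e^{-4R(1)}$. Condition on this event. The masks remain independent and identically distributed.

Let $B=W\cup S$ and $b=|B|$. Consider the event that each $i\in B$ has an odd time $t_i\le 2n$ with $F_{t_i}=\{i\}$, and that the other mutations of the phase avoid $B$. Using $n!/(n-b)!\ge(n/e)^b$, its probability is at least
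$$\frac{n!}{(n-b)!}\,(en)^{-b}\Big(1-\frac1n\Big)^{2nb}\ge(16e^2)^{-b}.$$

Fix such mutations. By induction, all wrong bits stay in $B$, because a nonempty mutation that avoids $B$ flips only correct bits and is rejected. With $B_t=\{i\in B\mid t_i\le t\}$, property (1) gives
$$W_{2n}=\bigoplus_{t=1}^{2n}(m_t\cap B_t).$$
Since $B_{2\ell-1}=B_{2\ell}$, the sums over odd and over even $t$ are independent, identically distributed subsets of $S$. By the Cauchy–Schwarz inequality, they coincide with probability at least $2^{-|S|}\ge2^{-b}$.

The claim follows from $32e^2\le e^6$ and $b\le|W|+2R(1)$. ∎

We precede this phase by stages in which the admissible size of a change is halved repeatedly.

**Theorem 4.** *Let $J=\lceil\log_2n\rceil$ and $L=(24J+2)n$. From any initial set, $\Pr[W_L=\emptyset]\ge e^{-3-1200\Phi}$.*

*Proof.* Split the first $24Jn$ iterations into stages $j=J,J-1,\dots,1$ of length $24n$. Let $S_j$ be a minimizer for $R(2^j)$. Let $Q$ be the event that, for all $j$, every mask of stage $j$ satisfies $|m\setminus S_j|\le2^j$. One mask violates this with probability at most $R(2^j)/(2^jn)\le1/2$. By (2),
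$$\Pr[Q]\ge\exp\Big(-48\sum_j R(2^j)/2^j\Big)\ge e^{-96\Phi}.$$

Condition on $Q$. The masks are still independent of each other and of the mutations. In stage $j$, the conditional mean of $|m\setminus S_j|$ is at most the unconditional mean of $\min\{2^j,|m\setminus S_j|\}$. Lemma 2 thus gives
$$\mathrm E[g(W_t\setminus S_j)\mid Q]\le\Big(1-\frac1{4en}\Big)\mathrm E[g(W_{t-1}\setminus S_j)\mid Q]+\frac{4R(2^j)}n.$$

Let $d_j$ be the conditional mean of $|W|$ at the end of stage $j$, and let $d_{J+1}=n$. Since $e^{-6/e}\le1/8$,
$$d_j\le|S_j|+\tfrac18\cdot2d_{j+1}+16eR(2^j)\le\tfrac14d_{j+1}+45\cdot2^jR(1).$$
Hence $d_1\le\frac12+180R(1)$. By Lemma 3 and Jensen's inequality, $\Pr[W_L=\emptyset\mid Q]\ge e^{-3-1096R(1)}$. Finally, $R(1)\le\Phi$. ∎

#### 2.2.3 Removing the Algorithm from the Lower Bound

Suppose that the last mutation of a bit was a one-bit flip. Then the bit is now correct only if the optimum has changed there an even number of times since. This condition does not involve the selection decisions, so it lets us reduce to a statement about the random walk of the optimum.

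Set
$$\rho=e^{-2/n},\qquad\theta_s=\frac{\rho^s}{16},\qquad\gamma_s=2(\theta_s-\theta_{s+1})\le\frac{\rho^s}{4n}.$$
Let $\bar m_1,\bar m_2,\dots$ be independent masks from $D$. Put $Z_0=\emptyset$ and $Z_s=\bar m_1\oplus\dots\oplus\bar m_s$, and define
$$\Lambda=\mathrm E\prod_{i=1}^n\Big(1-\sum_{s\ge1}\gamma_s\mathbf 1[i\in Z_s]\Big).$$

**Lemma 5.** *For all $t\ge1$, $\Pr[W'_t=\emptyset]^2\le\Lambda$.*

*Proof.* Take $\bar m_s=m_{t-s}$ for $1\le s<t$, and use fresh masks for $s\ge t$. Condition on all masks. For $0\le s\le t$, let $U_s$ be the set of bits lying in none of the last $s$ mutations $F_t,\dots,F_{t-s+1}$.

Call $s\in\{0,\dots,t-1\}$ *bad* if $F_{t-s}=\{i\}$ for some $i\in U_s\cap Z_s$. In this case (1) implies $i\in W'_t$. Let $G$ be the event that no $s$ is bad.

On $U_t$, the set $W'_t$ agrees with $W_0\oplus Z_{t-1}$. Since $W_0$ is uniform and independent of all mutations and masks, the conditional probability $P$ of $W'_t=\emptyset$ satisfies
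$$P\le\mathrm E\big[\mathbf 1_G\,2^{-|U_t|}\big]. \tag{4}$$

Reveal the mutations in reverse order. Given those revealed before it, $F_{t-s}$ makes $s$ bad with probability at least $h_s=|U_s\cap Z_s|/(en)$. As $(1-h)e^h\le1$, induction gives $\mathrm E[\mathbf 1_G\exp(\sum_{s<t}h_s)]\le1$. By the Cauchy–Schwarz inequality,
$$P^2\le\mathrm E\Big[\exp\Big(-\sum_{s<t}h_s\Big)4^{-|U_t|}\Big]=\prod_{i=1}^n\mathrm E[X_i],$$
where, with $\alpha=1-e^{-1/(en)}\ge1/(4n)$,
$$X_i=\big(1-\tfrac34\mathbf 1[i\in U_t]\big)\prod_{s<t}\big(1-\alpha\mathbf 1[i\in U_s\cap Z_s]\big).$$
The factorization holds because different bits mutate independently. Telescoping the product gives
$$1-X_i\ge\sum_{s<t}\alpha(1-\alpha)^s\mathbf 1[i\in U_s\cap Z_s]+\tfrac34(1-\alpha)^t\mathbf 1[i\in U_t].$$

We have $\Pr[i\in U_s]=(1-1/n)^s$ and $(1-\alpha)(1-1/n)\ge\rho$. Moreover, $\alpha\rho^s\ge\gamma_s$ and $\frac34\rho^t\ge\rho^t/8=\sum_{s\ge t}\gamma_s$. Hence
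$$\mathrm E[X_i]\le1-\sum_{s\ge1}\gamma_s\mathbf 1[i\in Z_s].$$
Averaging over the masks and applying Jensen's inequality proves the claim. ∎

A first estimate of $\Lambda$ is elementary. We need it for almost deterministic masks, which our Fourier argument does not detect.

**Lemma 6.** $\Lambda\le\exp(-E_D/(32e))$.

*Proof.* We have $|\bar m_s|\le|Z_{s-1}|+|Z_s|$, and $\gamma_s$ is decreasing. Thus $\sum_s\gamma_s|Z_s|\ge\frac12\sum_s\gamma_s|\bar m_s|$. Since $\gamma_s|\bar m_s|/2\le1$ and $e^{-x}\le1-x/2$ on $[0,1]$,
$$\Lambda\le\prod_{s\ge1}\mathrm E\big[e^{-\gamma_s|\bar m_s|/2}\big]\le\exp\Big(-\frac{E_D}4\sum_{s\ge1}\gamma_s\Big).$$
The last sum equals $\rho/8\ge1/(8e)$. ∎

#### 2.2.4 Controlling Cancellations Between Changes

Let $\xi\subseteq[n]$ contain each bit independently with probability $\theta$. The functions
$$\chi^\theta_I(\xi)=\prod_{i\in I}\frac{\mathbf 1[i\in\xi]-\theta}{\sqrt{\theta(1-\theta)}},\qquad I\subseteq[n],$$
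form an orthonormal basis [13, Chapter 8]. We write $\hat v(I)$ for the coefficients of a real function $v$ in this basis.

The next inequality is the core of the lower bound. It says that a function cannot both have low degree and be concentrated on sets that almost always meet a random mask in an even number of bits.

**Lemma 7.** *Let $\tilde D$ be any mask distribution, and let $q(\xi)=\Pr_{m\sim\tilde D}[\,|m\cap\xi|\text{ is odd}\,]$. If $k\ge1$ and $0<\theta\le1/(2k)$, then every real function $v$ satisfies*
$$\frac1n\sum_I|I|\,\hat v(I)^2+\mathrm E[qv^2]\ \ge\ \frac{\theta R_{\tilde D}(k)}{6n}\,\mathrm E[v^2].$$

*Proof.* First fix sets $A\subseteq m$ with $|A|\le k$. Let $O$ be the event that $|m\cap\xi|$ is odd. Let $\bar v$ be the conditional expectation of $v$ given $\xi\setminus A$. Then
$$\Delta:=\mathrm E[(v-\bar v)^2]=\sum_{I\cap A\ne\emptyset}\hat v(I)^2\le\sum_I|I\cap A|\,\hat v(I)^2.$$

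Put $\beta=\theta|A|/2\le1/4$. Each parity of $|A\cap\xi|$ has probability at least
$$\tfrac12\big(1-(1-2\theta)^{|A|}\big)\ge\tfrac12\big(1-e^{-2\theta|A|}\big)\ge\beta.$$
So $O$ has conditional probability at least $\beta$ for every value of $\xi\setminus A$. Consequently,
$$\beta\,\mathrm E[\bar v^2]\le\mathrm E[\mathbf 1_O\bar v^2]\le2\,\mathrm E[\mathbf 1_Ov^2]+2\Delta.$$
Since $\mathrm E[v^2]=\mathrm E[\bar v^2]+\Delta$, we obtain
$$\sum_I|I\cap A|\,\hat v(I)^2+\mathrm E[\mathbf 1_Ov^2]\ge\frac{\theta|A|}6\,\mathrm E[v^2].$$

Now average over an optimal $k$-selection $(m,A)$ for $\tilde D$, chosen independently of $\xi$. By Lemma 1, $\mathrm E|I\cap A|\le|I|/n$ and $\mathrm E|A|=R_{\tilde D}(k)/n$. ∎

We apply this inequality once per iteration, to a random set that shrinks as we go back in time. Its density $\theta_s$ passes through all scales $1/k$, which produces the sum defining $\Phi$. Let $D*D$ be the distribution of the XOR of two independent masks from $D$.

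**Lemma 8.** $\Lambda\le\exp(-\Phi(D*D)/(384e))$.

*Proof.* Independently of the masks, let $\xi_1$ contain each bit independently with probability $\theta_1$. Obtain $\xi_{s+1}$ from $\xi_s$ by keeping each element independently with probability $\rho$. Then $\xi_s$ has density $\theta_s$ and is almost surely empty for large $s$.

Let $\sigma_i$ be the last $s$ with $i\in\xi_s$, or $0$ if there is none. The $\sigma_i$ are independent, and $\Pr[\sigma_i=s]=\gamma_s/2$ for $s\ge1$. Therefore
$$\Lambda=\mathrm E\prod_i(-1)^{\mathbf 1[i\in Z_{\sigma_i}]}=\mathrm E\prod_{s\ge1}(-1)^{|\bar m_s\cap\xi_s|}=\mathrm E\prod_{s\ge1}\varphi(\xi_s),$$
where $\varphi(\xi)=\mathrm E_{m\sim D}(-1)^{|m\cap\xi|}$. Define
$$u_s(\xi)=\mathrm E\Big[\prod_{r\ge s}\varphi(\xi_r)\;\Big|\;\xi_s=\xi\Big],\qquad N_s=\mathrm E[u_s(\xi_s)^2].$$
Then $\Lambda^2\le N_1$ and $N_s\le1$. We show that $N_s$ is smaller than $N_{s+1}$ by a definite factor.

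Fix $s$ and let $v(\xi)=\mathrm E[u_{s+1}(\xi_{s+1})\mid\xi_s=\xi]$, so that $u_s=\varphi v$. A direct computation on each coordinate gives
$$\mathrm E\big[\chi_I^{\theta_{s+1}}(\xi_{s+1})\mid\xi_s\big]=\kappa^{|I|/2}\chi_I^{\theta_s}(\xi_s),\qquad\kappa=\frac{\rho(1-\theta_s)}{1-\rho\theta_s}\le\rho.$$
Expand $v$ at density $\theta_s$ and write $V=\mathrm E[v(\xi_s)^2]$. By Parseval's identity and $\kappa^{-|I|}\ge1+2|I|/n$,
$$N_{s+1}=\sum_I\kappa^{-|I|}\hat v(I)^2\ge V+\frac2n\sum_I|I|\,\hat v(I)^2.$$
For $\tilde D=D*D$, the function $q$ of Lemma 7 equals $(1-\varphi^2)/2$. Hence
$$N_s=V-2\,\mathrm E[qv^2]\le V.$$
Subtract these two relations and apply Lemma 7 with $k_s=\lfloor1/(2\theta_s)\rfloor$. This gives
$$N_{s+1}-N_s\ge\delta_sV\ge\delta_sN_s,\qquad\text{where }\ \delta_s=\frac{\theta_sR_{\tilde D}(k_s)}{3n}\le1.$$
Thus $\Lambda^2\le\prod_{s\ge1}(1+\delta_s)^{-1}\le\exp(-\frac12\sum_{s\ge1}\delta_s)$.

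It remains to estimate this sum. For $k\ge1$, the first $s\ge1$ with $\theta_s\le1/(2k)$ has $\theta_s\ge\rho/(16k)$. Hence
$$\sum_{s\ge1:\,k_s\ge k}\theta_s\ge\frac{\rho}{16k(1-\rho)}\ge\frac n{32ek}.$$
By the last identity in (2),
$$\sum_{s\ge1}\delta_s=\frac1{3n}\sum_{k\ge1}\big(R_{\tilde D}(k)-R_{\tilde D}(k-1)\big)\sum_{s\ge1:\,k_s\ge k}\theta_s\ge\frac{\Phi(\tilde D)}{96e}.\qquad∎$$

Passing from $D$ to $D*D$ loses at most $E_D$ of the load, so Lemmas 6 and 8 together cover every distribution.

**Theorem 9.** *For all $t\ge1$, $\Pr[W'_t=\emptyset]\le e^{-\Phi(D)/4200}$.*

*Proof.* Let $(m,A)$ be an optimal $k$-selection for $D$, and let $m'\sim D$ be independent of it. Then $(m\oplus m',A\setminus m')$ is a $k$-selection for $D*D$, and
$$n\,\mathrm E|A\setminus m'|=n\sum_i\Pr[i\in A](1-a_i)\ge R_D(k)-E_D.$$
By Lemma 1, $\Phi(D*D)+E_D\ge\Phi(D)$. One of the two summands is at least $\Phi(D)/2$, so Lemmas 6 and 8 give $\Lambda\le\exp(-\Phi(D)/(768e))$. Apply Lemma 5 and $1536e<4200$. ∎

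About the acceptance rule, this proof uses only property (1). Theorem 9 therefore holds however the algorithm decides on mutations of two or more bits.

#### 2.2.5 Bounds on the Expected Hitting Time

**Theorem 10.** *For every $D$ and all positive weights, Algorithm 1 satisfies*
$$\Omega\big(n\ln n+e^{\Phi(D)/4200}\big)\le\mathrm E[T]\le O(n\ln n)\,e^{1200\,\Phi(D)},$$
*with absolute constants. The same bounds hold for $T'$. In particular, $\ln\mathrm E[T]=\Theta(\ln n+\Phi(D))$ as $n\to\infty$, uniformly in $D$ and the weights.*

*Proof.* As $T'\le T+1$, it suffices to bound $T$ from above and $T'$ from below. Applying Theorem 4 to consecutive blocks of $L$ iterations gives $\mathrm E[T]\le Le^{3+1200\Phi}$.

By Theorem 9 and a union bound, $T'>\frac12e^{\Phi/4200}$ with probability at least $1/2$. For $t\le\frac14n\log_2n$, inequality (4) gives
$$\Pr[W'_t=\emptyset]\le\big(1-\tfrac12(1-\tfrac1n)^t\big)^n\le e^{-\sqrt n/2}.$$
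Another union bound shows that $T'>\frac14n\log_2n$ with probability $1-o(1)$. ∎

## 3 EVALUATING THE LOAD

In this section, "polynomial" refers to the expected runtime along a sequence of instances with $n\to\infty$. Let $H(d)=\sum_{j=1}^d1/j$, with $H(0)=0$. Then
$$H(d)=\sum_{k\ge1}\frac{\min\{k,d\}}{k(k+1)}=\Theta(\ln(1+d)). \tag{5}$$
Choosing $S=\emptyset$ in the definition of $R$ shows that $\Phi(D)\le n\,\mathrm E[H(|m|)]$ for every $D$.

### 3.1 Reading the Runtime from Observed Changes

A distribution may have exponentially many masks, but $n$ samples already reveal its load. We charge each changed bit to at most one mask containing it, and count the charge of each mask logarithmically.

**Theorem 11.** *For independent $m_1,\dots,m_n\sim D$, let*
$$Y=\max\Big\{\sum_{t=1}^nH(|A_t|)\;\Big|\;A_t\subseteq m_t\text{ pairwise disjoint}\Big\}.$$
*Then $(1-1/e)\Phi\le\mathrm E[Y]\le\Phi$ and $\mathrm{Var}[Y]\le H(n)\Phi$. With probability at least $0.99$, we have $Y+\ln n=\Theta(\ln\mathrm E[T])$, with absolute constants.*

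*Proof.* Let $\nu_k$ be the maximum of $\sum_t|A_t|$ over disjoint sets $A_t\subseteq m_t$ of size at most $k$. This is an integral flow problem in which the arc from the source to each $t$ has capacity $k$.

Raise $k$ from $1$ to $n$, each time augmenting the previous maximum flow. Augmenting paths never decrease the flow on a source arc. So the final family satisfies $\sum_t\min\{k,|A_t|\}=\nu_k$ for all $k$ at once, a phenomenon known from semi-matchings [9]. No family exceeds $\nu_k$ in this sum, so (5) gives
$$Y=\sum_{k\ge1}\frac{\nu_k}{k(k+1)}.$$

For every $S$ we have $\nu_k\le|S|+\sum_t\min\{k,|m_t\setminus S|\}$, so $\mathrm E[\nu_k]\le R(k)$. Conversely, take $n$ independent optimal $k$-selections $(m_t,A_t)$. Then $\nu_k\ge|\bigcup_tA_t|$. A bit with $r_i=\Pr[i\in A_1]\le1/n$ lies in this union with probability at least $1-e^{-nr_i}\ge(1-1/e)nr_i$. Hence $\mathrm E[\nu_k]\ge(1-1/e)R(k)$.

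Let $Y_t$ be the maximum defining $Y$ under the restriction $A_t=\emptyset$. It does not depend on $m_t$. For an optimal family, $0\le Y-Y_t\le H(|A_t|)$, so $\sum_t(Y-Y_t)^2\le H(n)Y$. The Efron–Stein inequality [2, Theorem 3.1] gives
$$\mathrm{Var}[Y]\le\sum_t\mathrm E[(Y-Y_t)^2]\le H(n)\Phi.$$
By Chebyshev's inequality, with probability at least $0.99$,
$$|Y-\mathrm E[Y]|\le10\sqrt{H(n)\Phi}\le\Phi/4+100H(n).$$
The last claim now follows from Theorem 10. ∎

### 3.2 Combining Dynamics

Deleting bits from a mask could destroy a helpful cancellation. The characterization shows that this never turns an easy problem into a hard one.

**Corollary 12.** *Suppose that masks $m\sim D$, $m'\sim D'$, and $m''\sim D''$ can be coupled so that $m\subseteq m'\cup m''$. Then $\Phi(D)\le\Phi(D')+\Phi(D'')$. In particular, polynomial runtimes are preserved under mixing two dynamics, XORing two dynamics, and deleting bits from each mask by any fixed randomized rule.*

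*Proof.* For each $k$, use the union of minimizers for $R_{D'}(k)$ and $R_{D''}(k)$ as the set $S$ for $R_D(k)$. Then apply Theorem 10. ∎

### 3.3 Symmetric Dynamics

When all positions play the same role, only the logarithm of the size of a change matters.

**Corollary 13.** *Let $D$ be invariant under permutations of the positions. If $p_D\le n^{-1/2}$, then $\Phi=\Theta(n\,\mathrm E[\ln(1+|m|)])$. For any value of $p_D$, the runtime is polynomial if and only if $\mathrm E[\ln(1+|m|)]=O(\ln(n)/n)$.*

*Proof.* The upper bound on $\Phi$ was noted after (5). Let $\mu_k=\mathrm E[\min\{k,|m|\}]\le kp_D$. Choose a uniform subset $A\subseteq m$ of size $\min\{k,|m|\}$. If $\mu_k\le1$, symmetry makes this a $k$-selection, so $R(k)\ge n\mu_k$.

If $p_D\le n^{-1/2}$, this applies to all $k\le K=\lfloor\sqrt n\rfloor$. By monotonicity of $R$ and (5),
$$\Phi\ge n\,\mathrm E[H(\min\{K,|m|\})]=\Omega(n\,\mathrm E[H(|m|)]).$$
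If $p_D>n^{-1/2}$, the case $k=1$ gives $\Phi\ge np_D>\sqrt n$, and the stated criterion fails as well. ∎

This determines exactly what the two parameters of [5] can guarantee.

**Corollary 14.** *Let $0<p\le1$ and $p\le\bar E\le np$. The runtime is polynomial for all $D$ with $(p_D,E_D)=(p,\bar E)$ if and only if $p\ln(1+\bar E/p)=O(\ln(n)/n)$.*

*Proof.* Jensen's inequality gives $\mathrm E[\ln(1+|m|)]\le p\ln(1+\bar E/p)$, which proves sufficiency. For necessity, apply Corollary 13 to the symmetric distribution with these parameters whose nonempty masks have size $\lfloor\bar E/p\rfloor$ or $\lceil\bar E/p\rceil$. ∎

For OneMax, sufficiency also follows from [5, Theorem 5] with $t=\lceil en\ln(1+\bar E/p)\rceil$. That theorem is thus the best possible test for a polynomial runtime based on $p_D$ and $E_D$.

Such tests nevertheless miss easy dynamics, even symmetric ones. Let the mask be a random single bit with probability $\ln(n)/n$, the set $[n]$ with probability $1/n$, and empty otherwise. Then $\Phi\le\ln n+H(n)$, so the runtime is polynomial. The distribution from the last proof with the same two parameters has runtime $n^{\Theta(\ln n)}$.

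### 3.4 Asymmetric Dynamics

If the bits change independently, or only a few at a time, their individual rates decide.

**Corollary 15.** *Suppose that the bits of $m$ are independent, or that $|m|$ is bounded by a constant. Then the runtime is polynomial if and only if $\sum_i\min\{1,na_i\}=O(\ln n)$.*

*Proof.* The sum equals $R(n)$. By (2), it suffices to show $R(1)=\Omega(R(n))$. If $|m|\le d$, then $R(n)=R(d)\le dR(1)$.

For independent bits, thin $m$ independently so that bit $i$ is present with probability $b_i=\min\{a_i,1/n\}$. Let $A$ be the result if it is a singleton, and $\emptyset$ otherwise. This is a $1$-selection with $\Pr[i\in A]\ge b_i/e$, so $R(1)\ge R(n)/e$. ∎

Our last example shows why the abandoned set must depend on the scale. Let the optimum alternate between two points at distance $d$, switching with probability $a/n$, where $1\le a\le n$. Abandoning $s$ of the $d$ bits costs $s+a\min\{k,d-s\}$, which is concave in $s$. Hence $R(k)=\min\{ak,d\}$, and
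$$\ln\mathrm E[T]=\Theta\big(\ln n+a\ln(1+d/a)\big).$$
It is best to abandon no bit for $k<d/a$ and all $d$ bits for $k>d/a$. Using one set $S$ for all $k$ would give only $\min\{d,aH(d)\}$ in place of $\Phi$. For $a=d/\ln d$, this is too large by a factor of order $\ln d/\ln\ln d$.
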